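\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\tpsi}{\widetilde{\psi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SoS}{\mathrm{SoS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Sum-of-Squares Lower Bounds for Sparse PCA\\ at Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the trade-off between sample size and degree for Sum-of-Squares (SoS) relaxations of high-dimensional Sparse PCA. Given $n$ samples of pure noise in dimension $p$, the degree-$D$ relaxation of the largest $k$-sparse eigenvalue has value $1+\Theta\big(k\sqrt{\log p/(nD)}\big)$, for all even $6\le D\le k$, all $n\ge D\log p$ and all $p\ge k^6$. The upper bound was known and the lower bound is new. It follows that the degree-$D$ SoS test needs $\Theta(k^2\log p/D)$ samples to detect a spike of constant strength. In particular, degree $\Omega(k)$ is necessary at the statistically optimal sample size. Ma and Wigderson proved a lower bound for degree 4 and asked about higher degrees, up to $\Omega(k)$. The later bound of Potechin and Rajendran loses polynomial factors and satisfies the sparsity constraint only approximately. Our pseudo-moments satisfy all constraints exactly. Their positivity follows from a general theorem on subsampled alphabets, whose proof uses the analyticity of a resolvent in place of graph matrices.
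\end{abstract}

\section{Introduction}

We first recall the question of trading samples for computation. We then review what is known about Sum-of-Squares relaxations and about Sparse PCA, and describe what this paper adds.

\subsection{Sample size versus computation}

In many inference problems the known efficient algorithms need far more data than exhaustive search does. Often there is also a family of algorithms between the two extremes, whose running time grows as the sample shrinks. A full account of such a problem should give the whole curve relating the two resources. Unconditional lower bounds against all algorithms are out of reach. One therefore either reduces from a problem believed to be hard~\cite{BR13,BB19}, or fixes a strong family of convex relaxations and proves integrality gaps for it, in the spirit of~\cite{CJ13}. We take the second route.

\subsection{Sum-of-Squares relaxations}

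The SoS hierarchy~\cite{Las01,Par00} assigns to a polynomial program in $p$ variables, and to each degree $D$, a semidefinite relaxation of size $p^{O(D)}$. A lower bound is a set of \emph{pseudo-moments} that is feasible for the relaxation and has a misleadingly large objective value.

For random inputs, the \emph{pseudo-calibration} method of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin~\cite{BHK16} proposes a candidate: truncate the likelihood ratio of a planted model. The hard step is to prove the candidate positive semidefinite (PSD). The usual proofs expand it in graph matrices and charge the terms against each other~\cite{BHK16,GJJ20,PR20}. At polynomial degree these arguments lose polynomial factors in the parameters. Global constraints, such as having exactly $k$ nonzero coordinates, are a further obstacle; for Planted Clique they were handled by Pang~\cite{Pan21}.

\subsection{Sparse PCA}

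In the spiked covariance model~\cite{Joh01} we see $n$ samples in $\R^p$ with covariance $I+\lambda vv^T$, where $v$ is an unknown $k$-sparse unit vector. Take $\lambda$ constant for now. Exhaustive search detects the spike from $O(k\log p)$ samples, whereas for $k$ well below $\sqrt p$ the known polynomial-time methods need about $k^2\log p$. Ding, Kunisky, Wein and Bandeira~\cite{DKWB24} interpolated between the two with an algorithm that uses $O(k^2\log p/D)$ samples and time $p^{O(D)}$. D'Orsi, Kothari, Novikov and Steurer~\cite{dKNS20} showed that SoS of degree $O(D)$ does as well. Both papers prove nearly matching lower bounds for low-degree polynomial tests. Such bounds are not known to imply SoS lower bounds.

For SoS itself, degree 2 was analyzed in~\cite{KNV15}. Ma and Wigderson~\cite{MW15} proved that degree 4 fails when $p\ge C\lambda n$ and $k\ge C\lambda^{7/6}\sqrt n\log^{O(1)}p$. They asked for higher degrees, and suggested that even degree $\Omega(k)$ might be needed at the optimal sample size. Higher-degree bounds for the related Wigner model were stated in~\cite{HKP17}.

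The strongest result we know for the covariance model is due to Potechin and Rajendran~\cite{PR20}. For a small constant $\delta>0$, if $n\le\min\{p^{1-\delta},k^{2-\delta}\}/\lambda^2$ and mild side conditions hold, they obtain a lower bound at degree $p^{c\delta}$ for an unspecified constant $c$. Their pseudo-moments satisfy the norm and sparsity constraints approximately. They pose exact satisfaction as an open problem (Remark 1.7 of the first arXiv version).

\subsection{Our contribution}

We prove that the degree-$D$ version of the program of~\cite{MW15} fails whenever
\[
n\le c\,\frac{k^2\log p}{\lambda^2D},
\]
provided $k^4D\le p^{1-\eps}$ and $\lambda\le ck$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:detect}). This matches the upper bound of~\cite{dKNS20} up to a constant factor in all of $n,k,\lambda,D$ and $\log p$. The degree can be anything up to $k$, all constraints hold exactly, and the noise can have any subgaussian distribution. We also derive a lower bound for estimation (Theorem~\ref{thm:est}).

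The condition on $p$ is a real restriction. It allows $k\le p^{1/4-\eps}$ at constant degree and $k\le p^{1/5-\eps}$ at every degree. The bounds of~\cite{MW15,PR20} also apply to larger $k$, and we do not improve them there.

Our candidate is pseudo-calibrated, as in~\cite{BHK16,PR20}. The new ingredient is a positivity theorem (Theorem~\ref{thm:sample}) that makes no reference to Sparse PCA. Take any distribution on $k$-tuples whose marginals on $O(D)$ coordinates are not too concentrated, and restrict each coordinate to a random list of polynomially many symbols. The lists may contain no tuple from the support. We show that they still carry a degree-$D$ pseudo-distribution imitating the original distribution. The hypothesis is a local version of the one in the spread lemma of~\cite{ALWZ21,FKNP21}, though the proofs are unrelated.

\medskip\noindent{\bf Organization:} Section~\ref{sec:model} defines the model and the relaxation, and Section~\ref{sec:results} states the results. Section~\ref{sec:design} constructs the pseudo-moments from two ingredients, and Section~\ref{sec:proofs} deduces the results. The two ingredients are proved in Sections~\ref{sec:psd} and~\ref{sec:planted}. Probabilistic tools are collected in Section~\ref{sec:tools}, and open questions in Section~\ref{sec:concl}.

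\section{The model and the relaxation}\label{sec:model}

\paragraph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $A^T$ is the transpose, without conjugation even for complex $A$. ``With high probability'' means with probability $1-O(p^{-10})$. Constants may depend on a fixed $\eps\in(0,1)$ and on the subgaussian constant of the noise. The term $o(1)$ tends to $0$ as $k\to\infty$, uniformly in the other parameters.

Let $\Omega$ be a finite set with the uniform measure, and let $f:\Omega^k\to\R$. For $V\subseteq[k]$ put
\[
f_V=\E[f(y)\mid y_V],\qquad f^{=V}=\sum_{U\subseteq V}(-1)^{|V\setminus U|}f_U .
\]
Then $f=\sum_Vf^{=V}$ is the orthogonal Hoeffding (Efron--Stein) decomposition, and $f_U=\sum_{V\subseteq U}f^{=V}$. We say that $f$ has \emph{degree at most $D$} if it is a sum of functions of at most $D$ coordinates each. Equivalently, $f^{=V}=0$ for $|V|>D$. We write $\|f\|_r=(\E|f|^r)^{1/r}$.

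\subsection{Detection and estimation}

We use the model of~\cite{MW15}. The data matrix $X\in\R^{p\times n}$ has i.i.d.\ columns $X^1,\dots,X^n$, drawn from one of
\[
H_0:\ X^j=\xi^j,\qquad\qquad H_v:\ X^j=\xi^j+\sqrt\lambda\,\zeta^jv .
\]
Here $v\in\{0,\pm1/\sqrt k\}^p$ is a unit vector. The scalars $\zeta^j$ and the entries of the $\xi^j$ are independent, with mean $0$, variance $1$ and subgaussian constant $O(1)$. Detection means telling $H_0$ from $H_v$, and estimation means approximating $vv^T$. We write $X_i\in\R^n$ for the $i$-th row, and $\hS=XX^T/n$.

\subsection{The degree-$D$ relaxation}

The statistically optimal procedure maximizes $x^T\hS x$ over $x\in\{0,\pm1\}^p$ with $\|x\|^2=k$. For even $D$, let $\SoS_D(\hS)$ be the maximum of $M(x^T\hS x)$ over linear functionals $M$ on real polynomials of degree at most $D$ such that
\begin{align}
&M(1)=1,\qquad M(P^2)\ge0\quad\text{for }\deg P\le D/2,\tag{C1}\label{c1}\\
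&M\big((x_i^3-x_i)P\big)=0\quad\text{for }i\in[p],\ \deg P\le D-3,\tag{C2}\label{c2}\\
&M\big((\|x\|^2-k)P\big)=0\quad\text{for }\deg P\le D-2,\tag{C3}\label{c3}\\
&\textstyle\sum_{i_1,\dots,i_r\in[p]}|M(x_{i_1}\cdots x_{i_r})|\le k^r\quad\text{for }1\le r\le D.\tag{C4}\label{c4}
\end{align}
For $D=4$ these include all the constraints of~\cite{MW15}. As there, the \emph{degree-$D$ test} answers $H_v$ if and only if $\SoS_D(\hS)>(1+\lambda/2)k$. The estimator of $vv^T$ is $M_2/k$, where $M$ is a maximizer and $M_2=(M(x_ix_j))_{i,j}$.

\section{Main results}\label{sec:results}

\subsection{Lower bound for detection}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are $c,k_0>0$ with the following property. Let $k\ge k_0$ and $n\ge1$, let $D$ be even with $2\le D\le k$, and suppose $k^4D\le p^{1-\eps}$. Under $H_0$, with high probability,
\[
\SoS_D(\hS)\ \ge\ k+c\,k^2\min\Big\{1,\sqrt{\frac{\log p}{nD}}\Big\}.
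\]
\end{theorem}

If $p\ge k^6$, the hypothesis holds for all $D\le k$ with $\eps=1/6$. The next proposition shows that the bound is optimal. It is essentially due to~\cite{dKNS20}, and the averaging behind it goes back to~\cite{KZ14}. We include a proof for the present program. Put
\[
\kappa=k\sqrt{\frac{\log p}{nD}},
\]
and let $x_R$ denote $x$ with the coordinates outside $R$ set to zero.

\begin{proposition}\label{prop:upper}
Let $6\le D\le k$ be even and $n\ge D\log p$. Under $H_0$, with high probability, every feasible $M$ and every $R\subseteq[p]$ satisfy $M(x_R^T\hS x_R)\le(1+C\kappa)M(\|x_R\|^2)$. In particular $\SoS_D(\hS)\le(1+C\kappa)k$.
\end{proposition}

\begin{corollary}\label{cor:detect}
Under the hypotheses of Theorem~\ref{thm:main} there are constants $c,C>0$ for which the following hold with high probability.
\begin{enumerate}
\item If $0<\lambda\le ck$ and $n\le ck^2\log p/(\lambda^2D)$, then $\SoS_D(\hS)\ge(1+10\lambda)k$ under $H_0$. So the degree-$D$ test errs.
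\item If $D\ge6$ and $n\ge C\max\{D,\,k^2/(\lambda^2D)\}\log p$, the test is correct under both hypotheses.
\end{enumerate}
\end{corollary}

For constant $\lambda$ the test therefore needs $\Theta(k^2\log p/D)$ samples. No constant degree improves on $k^2\log p$ by more than a constant factor, and $n=O(k\log p)$ forces $D=\Omega(k)$. As in~\cite{MW15,PR20}, the statement is an integrality gap: the relaxation cannot certify that the data contain no spike.

\subsection{Lower bound for estimation}

\begin{theorem}\label{thm:est}
Under the hypotheses of Theorem~\ref{thm:main}, with $D\ge6$, there is a constant $c>0$ such that the following holds. If
\[
k\log p\le n\le \frac{c\,k^2\log p}{(1+\lambda)^2D},
\]
then under $H_v$, with high probability, every maximizer $M$ has $\|M_2/k-vv^T\|\ge c$.
\end{theorem}

\section{Design of the pseudo-moments}\label{sec:design}

We work with $kq$ rows of uniform random signs; Section~\ref{sec:proofs} reduces general noise to this case. Split the rows into $k$ groups of size $q$ and call them $Y_{g,i}\in\Omega=\{\pm1\}^n$, for $g\in[k]$ and $i\in[q]$. We only consider vectors $x$ that select one row from each group. A selection $a\in[q]^k$ gives the tuple $Y_a=(Y_{1,a_1},\dots,Y_{k,a_k})$ and the vector $x(a)\in\{0,1\}^{kq}$ with $x(a)_{g,i}=\mathbf 1[a_g=i]$.

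Every signed combination of these vectors satisfies \eqref{c2} and \eqref{c3} exactly. It remains to find signed weights that are positive on squares and favor large values of
\[
h(y)=\sum_{g\ne g'}\ip{y_g,y_{g'}},\qquad y\in\Omega^k .
\]
If each group contained all of $\Omega$, we could use a true density $\psi$ under which the $y_g$ are correlated. We take such a density, truncate it, and evaluate it on the sampled tuples. Below, $\avg$ denotes the average over $a\in[q]^k$.

\subsection{Approximate pseudo-moments}

The first ingredient says that truncation and sampling nearly preserve positivity, for any $\Omega$.

\begin{theorem}[Sampling theorem]\label{thm:sample}
For every $\eps\in(0,1)$ there are integers $L\ge20$ and $q_0$ with the following property. Let $1\le D\le k$, $q\ge q_0$, $k^3D\le q^{1-\eps}$ and $T=LD$. Let $\Omega$ be a finite set, and let $\psi:\Omega^k\to[0,\infty)$ satisfy
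\begin{equation}\label{eq:spread}
\psi_V\le q^D\quad\text{pointwise, for all }|V|\le T .
\end{equation}
Put $\tpsi=\sum_{|V|\le T}\psi^{=V}$, and draw the $Y_{g,i}$ independently and uniformly from $\Omega$. With probability at least $1-1/q$, every $F:[q]^k\to\R$ of degree at most $D$ satisfies
\[
\avg\big[(\tpsi(Y_a)+q^{-D})F(a)^2\big]\ge0 .
\]
\end{theorem}

For the rest of this section, $\eps,D,k,q,L,T$ are as in Theorem~\ref{thm:sample}, $k$ is large, and $\Omega=\{\pm1\}^n$. Set
\begin{equation}\label{eq:tau}
\tau=\min\Big\{1,\frac1{4L^2}\sqrt{\frac{\log q}{nD}}\Big\},\qquad H=\tau nk(k-1).
\end{equation}
Since $D\le k\le q$, we have $k\tau n\ge k\tau^2n\ge\min\{k,(\log q)/(16L^4)\}\to\infty$. Hence
\begin{equation}\label{eq:Hbig}
nk^2+kH=o(H^2).
\end{equation}
The second ingredient is a suitable density.

\begin{lemma}\label{lem:planted}
There is $\psi\ge0$ satisfying \eqref{eq:spread} such that, with probability $1-o(1)$,
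\[
\avg\tpsi(Y_a)=1+o(1),\qquad \avg(\tpsi h)(Y_a)\ge(\tfrac12-o(1))H,\qquad |\avg h(Y_a)|=o(H).
\]
\end{lemma}

\subsection{Exact pseudo-moments}

With $\psi$ from Lemma~\ref{lem:planted}, define
\begin{equation}\label{eq:M}
M(P)=\frac{\avg\big[(\tpsi(Y_a)+q^{-D})\,P(x(a))\big]}{\avg\big[\tpsi(Y_a)+q^{-D}\big]} .
\end{equation}
Let $Y$ be the $kq\times n$ matrix of signs, and let $G$ be $M_2$ with its diagonal set to zero.

\begin{theorem}\label{thm:moments}
With probability $1-o(1)$, $M$ satisfies \eqref{c1}--\eqref{c4} and $\ip{G,YY^T}\ge H/3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:planted} the denominator is $1+o(1)$. If $\deg P\le D$, then $a\mapsto P(x(a))$ has degree at most $D$, so $M(P^2)\ge0$ by Theorem~\ref{thm:sample}. This gives \eqref{c1}. Constraints \eqref{c2} and \eqref{c3} hold because they hold at each $x(a)$.

A monomial agrees with its square at each $x(a)$. So $M$ is nonnegative on monomials of degree at most $D$, and the sum in \eqref{c4} equals $M((\sum_ix_i)^r)=k^r$.

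Finally, $\sum_{i\ne i'}x_ix_{i'}(YY^T)_{ii'}$ takes the value $h(Y_a)$ at $x(a)$. The last claim thus follows from Lemma~\ref{lem:planted}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=\lceil10\log_2p\rceil$ disjoint blocks of $kq$ rows, where $q=\lfloor p/(kB)\rfloor$. For large $k$ we have $q\ge\sqrt p$ and $q^{1-\eps/2}\ge p^{1-\eps}/k\ge k^3D$. So Section~\ref{sec:design} applies with $\eps/2$ in place of $\eps$. Feasible pseudo-moments on one block extend to all $p$ variables by setting the other variables to zero. The blocks are independent, so it suffices to succeed on one block with probability $1/2$. From now on $X$ denotes that block.

\emph{Extracting signs.} Enlarging the probability space, write an entry $\xi$ of $X$ as its quantile function evaluated at a uniform $U\in[0,1]$. Let $s=\mathrm{sign}(U-\frac12)$ and let $b$ be a median of $\xi$. Then $\E[\xi s]=\E|\xi-b|$. Since $\E(\xi-b)^2\ge1$ and $\E(\xi-b)^4=O(1)$, H\"older's inequality gives $\E[\xi s]\ge c_0$ for a constant $c_0\in(0,1]$. Multiply $s$ by an independent sign of mean $c_0/\E[\xi s]$. The result is a uniform sign $y$ with $\E[\xi\mid y]=c_0y$.

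Doing this independently for all entries gives $X=c_0Y+Z$, where $Y$ is a uniform sign matrix. Given $Y$, the entries of $Z$ are independent, with mean $0$ and variance at most $2$. Build $M$ from $Y$ by \eqref{eq:M}. Condition on a $Y$ for which Theorem~\ref{thm:moments} holds, and put $H'=\ip{G,YY^T}\ge H/3$.

\emph{Off-diagonal terms.} We have
\[
\ip{G,XX^T}=c_0^2H'+2c_0\ip{GY,Z}+\ip{G,ZZ^T}.
\]
The last two terms have mean zero, and variances at most $8\|GY\|_F^2$ and $8n\|G\|_F^2$. As $M_2$ is PSD with trace $k$, we have $\|G\|_F\le k$ and
\[
\|GY\|_F^2\le2\|M_2Y\|_F^2+2nk^2\le2k\ip{M_2,YY^T}+2nk^2=2kH'+4nk^2 .
\]
By \eqref{eq:Hbig} both variances are $o(H'^2)$. Hence $\ip{G,XX^T}\ge c_0^2H/4$ with probability $1-o(1)$.

\emph{Diagonal terms.} By Lemma~\ref{lem:standard}(b), with unconditional probability $1-o(1)$ all rows of the block have $\|X_i\|^2\ge n-\min\{n,C\sqrt{n\log q}\}$. Therefore
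\[
\sum_iM(x_i^2)\|X_i\|^2\ge kn-k\min\{n,C\sqrt{n\log q}\}\ge kn-O(k\tau n\sqrt D)=kn-o(H).
\]

Adding the two parts gives $M(x^T\hS x)\ge k+c_0^2H/(5n)$ with probability $1-o(1)$. By \eqref{eq:tau} and $q\ge\sqrt p$, this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\ell=D/2-1\ge2$. By Lemma~\ref{lem:standard}(c) and a union bound, with high probability every $\ell\times\ell$ principal submatrix of $\hS-I$ has norm at most $\eta=C\sqrt{\ell\log p/n}$. Let $A$ be $\hS$ with its diagonal set to zero. For $|W|=\ell$ the polynomial
\[
\Big(\prod_{i\in W}x_i^2\Big)\Big(2\eta\|x_{W\cap R}\|^2-x_{W\cap R}^TAx_{W\cap R}\Big)
\]
is a sum of squares of degree $D$. We sum it over $W$.

Write $\equiv$ for equality modulo \eqref{c2} and \eqref{c3}. Fix $i\ne j$, and let $e_r$ be the $r$-th elementary symmetric polynomial in $(x_l^2)_{l\ne i,j}$. Then $(r+1)e_{r+1}\equiv(e_1-r)e_r$ and $x_ix_je_1\equiv(k-2)x_ix_j$. So $x_i^3x_j^3e_{\ell-2}\equiv\binom{k-2}{\ell-2}x_ix_j$, by a derivation of degree at most $D$. In the same way each $x_i^2$ acquires the coefficient $\binom{k-1}{\ell-1}$. Thus
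\[
M(x_R^TAx_R)\le2\eta\,\frac{k-1}{\ell-1}\,M(\|x_R\|^2).
\]
The diagonal of $\hS$ contributes at most $(1+\eta)M(\|x_R\|^2)$, and $\eta k/\ell=O(\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
Part 1 is a substitution into Theorem~\ref{thm:main}. Under $H_0$, part 2 follows from Proposition~\ref{prop:upper}. Under $H_v$, evaluation at $\sqrt k\,v$ is feasible. Lemma~\ref{lem:standard}(b) gives $v^T\hS v\ge(1+\lambda)(1-O(\sqrt{\log p/n}))>1+\lambda/2$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $S$ be the support of $v$ and $R=[p]\setminus S$. The rows in $R$ are pure noise. Theorem~\ref{thm:main}, applied to them with $\eps/2$, gives $\SoS_D(\hS)\ge c_1\kappa k$. Since $n\ge k\log p$, Lemma~\ref{lem:standard}(c), applied separately to the noise and to the $\zeta^j$, bounds the norm of the $S\times S$ block of $\hS$ by $C(1+\lambda)$.

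Let $M$ be a maximizer and $b=M(\|x_R\|^2)$. Apply Proposition~\ref{prop:upper} to the noise matrix, which agrees with $X$ on $R$. As $\hS\succeq0$,
\[
c_1\kappa k\le M(x^T\hS x)\le2M(x_S^T\hS x_S)+2M(x_R^T\hS x_R)\le2C(1+\lambda)k+2(1+C\kappa)b .
\]
The hypothesis says $\kappa\ge(1+\lambda)/\sqrt c$. For small enough $c$ this forces $b\ge ck$. Then $v^TM_2v\le\sum_{i\in S}M(x_i^2)=k-b\le(1-c)k$.
\end{proof}

\section{Analysis of the moment matrix}\label{sec:psd}

In this section we prove Theorem~\ref{thm:sample}. We view the moment matrix as a function of the measures placed on the $k$ alphabets. At the uniform measure it is PSD, because $\psi\ge0$. We show that, after rescaling, its resolvent stays bounded when a few small complex point masses are added anywhere. Cauchy's estimate then bounds the Taylor coefficients of the resolvent. At the empirical measure, the Taylor polynomial turns out to be an approximate resolvent of the truncated moment matrix, and this rules out negative eigenvalues of any significant size.

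Fix the parameters
\[
d=\lceil12/\eps\rceil D,\qquad t=\lceil60/\eps\rceil d,\qquad T=t+2d,\qquad K=\frac{q^{\eps/4}k}{D},\qquad\rho=\frac1{1000KT^2}.
\]
This defines $L=T/D$. For $q\ge q_0(\eps)$, the hypothesis $k^3D\le q^{1-\eps}$ implies that $K$, $2/\rho$, $9(k+1)$ and $(2T+1)^2$ are all at most $q$. Also $K\ge1$. For $S\subseteq[k]$ put $\gamma_S=q^DK^{-|S|/2}$.

Replacing $\Omega$ by $\Omega\times[N]$, with $\psi$ ignoring the second coordinate, changes neither the hypothesis nor the conclusion. Taking $N$ large, we may assume that the samples are all distinct with probability at least $1-q^{-2}$.

\subsection{The moment matrix as a function of the measure}

A \emph{weight} is a tuple $m=(m_1,\dots,m_k)$ of vectors $m_g\in\C^\Omega$. Let $\mu$ be the weight with $\mu_g(\omega)=1/|\Omega|$. For $b\in[k]\times\Omega$ let $\delta_b$ be the unit point mass at $b$. Write $m_S(y)=\prod_{g\in S}m_g(y_g)$ and $\sqrt m_S(y)=\prod_{g\in S}\sqrt{m_g(y_g)}$, choosing roots with nonnegative real part.

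An \emph{index} is a pair $(S,\alpha)$ with $S\subseteq[k]$ and $\alpha\in\Omega^S$. Its \emph{level} is $|S|$. The indices label the standard basis of $\bigotimes_{g}(\C\oplus\C^\Omega)$. Let $\Pi$ be the coordinate projection onto levels at most $d$. For $y\in\Omega^k$ define
\[
v_y(m)=q^D\bigotimes_{g=1}^k\Big(\sqrt{m_g(y_g)},\,K^{-1/2}e_{y_g}\Big),
\quad\text{so that}\quad
v_y(m)[S,\alpha]=\gamma_S\mathbf 1[y_S=\alpha]\sqrt m_{S^c}(y).
\]
For $f:\Omega^k\to\R$ define two matrices on the indices of level at most $d$:
\begin{align*}
N^f(m)&=\sum_yf(y)\,(\Pi v_y(m))(\Pi v_y(m))^T,\\
A^f(m)[(S,\alpha),(S',\alpha')]&=\gamma_S\gamma_{S'}\sum_{y:\ y_S=\alpha,\ y_{S'}=\alpha'}f(y)\,m_{S^c}(y).
\end{align*}
The first is a symmetric, rescaled moment matrix. The second is a polynomial in $m$. If $\Delta$ is the diagonal matrix with entries $\sqrt m_S(\alpha)$, then comparing entries gives
\begin{equation}\label{eq:similar}
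\Delta A^f(m)=N^f(m)\Delta .
\end{equation}
Consequently $\det(I+uA^f(m))=\det(I+uN^f(m))$ for all $u$ and $m$: both sides are polynomials in the square roots, and they agree whenever $\Delta$ is invertible.

\subsection{Stability under point masses}

Throughout, $u$ is a complex number with $|u-1|\le1$. Thus $\mathrm{Re}\,u\ge0$ and $|u|\le2$.

\begin{lemma}\label{lem:stable}
If $m-\mu$ is a sum of at most $t+d$ terms $z\delta_b$ with $|z|\le2\rho$, then $I+uN^\psi(m)$ is invertible and its inverse has norm at most $3$.
\end{lemma}

\begin{proof}
Define $J_g$ on $\C\oplus\C^\Omega$ by
\[
J_g(c,f)=\Big(c+\sqrt K\sum_\omega\Big(\sqrt{m_g(\omega)}-\sqrt{\mu_g(\omega)}\Big)f(\omega),\ f\Big),
\]
and let $J=\bigotimes_gJ_g$. Then $v_y(m)=Jv_y(\mu)$ for every $y$.

If $\mathrm{Re}\,z\ge0$ and $z'>0$, then $|z-z'|^2\le|z^2-z'^2|$. Hence $\|J_g-I\|^2\le K\sum_\omega|m_g(\omega)-\mu_g(\omega)|$, and so $\sum_g\|J_g-I\|\le T\sqrt{2K\rho}=\sqrt{0.002}$. It follows that
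\[
\|J-I\|\le e^{\sqrt{0.002}}-1\le1/20 .
\]
At most $t+d$ of the $J_g$ differ from $I$, so $J$ lowers levels by at most $t+d$. Therefore $\Pi J=\Pi J\Pi+\Pi(J-I)\Pi'$, where $\Pi'$ projects onto the levels in $(d,T]$.

Let $W$ be the real matrix with columns $\sqrt{\psi(y)}\,v_y(\mu)$. Its rows with a given $S$ form a block $W_S$, and $W_SW_S^T$ is diagonal with entries $\gamma_S^2\psi_S(\alpha)$. By \eqref{eq:spread},
\[
\|\Pi'W\|^2\le\sum_{d<|S|\le T}\|W_S\|^2\le q^{3D}\sum_{j>d}\Big(\frac{ek}{jK}\Big)^j\le q^{3D-\eps d/4}\sum_{j>d}2^{-j}\le1 .
\]
Let $J_0=\Pi J\Pi$, acting on the range of $\Pi$. Then $\|J_0^{-1}-I\|\le1/19$. Put $W_0=\Pi W$ and $E=J_0^{-1}\Pi(J-I)\Pi'W$. Then $\|E\|\le1/19$ and $\Pi JW=J_0(W_0+E)$. Hence
\[
I+uN^\psi(m)=J_0\,B\,J_0^T,\qquad B=J_0^{-1}(J_0^{-1})^T+u(W_0+E)(W_0+E)^T .
\]

Let $w$ be a complex unit vector and $s=\|W_0^Tw\|$. Since $W_0$ is real and $\mathrm{Re}\,u\ge0$,
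\[
|w^*(I+uW_0W_0^T)w|=|1+us^2|\ge(1+|u|s^2)/\sqrt2 .
\]
The remaining terms of $w^*Bw$ have total modulus at most
\[
\frac{39}{361}+|u|\Big(\frac{2s}{19}+\frac1{361}\Big)\le\frac{79}{361}+\frac{|u|s^2}{19}.
\]
So $|w^*Bw|\ge0.48$. Thus $B$ is invertible, and $\|(I+uN^\psi(m))^{-1}\|\le(20/19)^2/0.48\le3$.
\end{proof}

The proof needs no upper bound on $\|W_0\|$, which may be exponential in $d$. Now let
\[
\Phi_u(m)=(I+uA^\psi(m))^{-1}.
\]
This is a rational function of $(u,m)$. By the determinant identity, it has no pole at any weight covered by Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:entries}
If $m-\mu$ is a sum of at most $t$ terms $z\delta_b$ with $|z|\le\rho$, then every entry of $\Phi_u(m)$ has modulus at most $q^d$.
\end{lemma}

\begin{proof}
Consider an entry in row $(S,\alpha)$. For each $g\in S$ with $|m_g(\alpha_g)|<\rho$, let the value $m_g(\alpha_g)$ range over the disc of radius $\rho$ about $0$. This adds at most $d$ point masses of modulus at most $2\rho$, so Lemma~\ref{lem:stable} applies on the whole polydisc. By the maximum principle, it suffices to bound the entry when $|m_g(\alpha_g)|\ge\rho$ for all $g\in S$.

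By \eqref{eq:similar}, $\Delta\Phi_u(m)=(I+uN^\psi(m))^{-1}\Delta$. All $|m_g(\omega)|$ are at most $2$. So the entry has modulus at most $3(2/\rho)^{d/2}\le q^d$.
\end{proof}

\subsection{Taylor expansion}

Expand in homogeneous polynomials of $\sigma\in\C^{[k]\times\Omega}$ around $\sigma=0$:
\[
\Phi_u(\mu+\sigma)=\sum_{j\ge0}\Phi_{u,j}(\sigma),\qquad A^{\tpsi}(\mu+\sigma)=\sum_{i\ge0}A_i(\sigma).
\]
Note that the first expansion uses $\psi$ and the second uses $\tpsi$. Say that a homogeneous polynomial of degree $r$ has \emph{height at most $B$} if it can be written as $\sum_{b_1,\dots,b_r}c(b_1,\dots,b_r)\sigma(b_1)\cdots\sigma(b_r)$ with all $|c(b_1,\dots,b_r)|\le B$.

For $\Phi_{u,j}$ we can take the coefficients
\[
\frac1{j!}\,\partial_{z_1}\cdots\partial_{z_j}\Phi_u(\mu+z_1\delta_{b_1}+\dots+z_j\delta_{b_j})\Big|_{z=0}.
\]
By Lemma~\ref{lem:entries} and Cauchy's estimate, for $j\le t$ each entry of $\Phi_{u,j}$ has height at most
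\begin{equation}\label{eq:height}
q^d\rho^{-j}/j!\ \le\ q^de^t(2000KT)^j .
\end{equation}
Here we used $t^j/j!\le e^t$ and $T\le2t$.

\begin{lemma}\label{lem:remainder}
If $\sum_\omega\sigma_g(\omega)=0$ for every $g$, then
\begin{equation}\label{eq:approx}
\big(I+uA^{\tpsi}(\mu+\sigma)\big)\sum_{j\le t}\Phi_{u,j}(\sigma)=I+uR_u(\sigma),
\quad\text{where}\quad
R_u=\sum_{j\le t}\ \sum_{t-j<i\le T+d}A_i\Phi_{u,j}.
\end{equation}
Each term of $R_u$ has degree $r=i+j\in(t,2T]$, and its entries have height at most $q^{3d}(6000KT)^r$.
\end{lemma}

\begin{proof}
For a vector $w$ let $F_w(y)=\sum_{|S'|\le d}\gamma_{S'}w[S',y_{S'}]$. Expanding the product $(\mu+\sigma)_{S^c}$ gives
\begin{equation}\label{eq:Ai}
(A_i(\sigma)w)[S,\alpha]=\gamma_S\sum_{\substack{V\subseteq S^c\\|V|=i}}\ \sum_{\beta\in\Omega^V}\sigma_V(\beta)\ \E\big[\tpsi F_w\mid y_S=\alpha,\ y_V=\beta\big].
\end{equation}
In the contribution of a given $S'$ we may replace $\tpsi$ by $\tpsi_U$, where $U=S\cup V\cup S'$ has size at most $i+2d$.

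If $i\le t$, then $|U|\le T$ and $\tpsi_U=\psi_U$. So $A^{\tpsi}$ and $A^\psi$ agree up to order $t$, and the terms of degree at most $t$ on the left of \eqref{eq:approx} sum to $I$.

If $i>T+d$, then $A_i(\sigma)=0$. Indeed, $\tpsi F_w$ is a sum of functions of at most $T+d$ coordinates. Each of them ignores some $g\in V$, and summing over $\beta_g$ gives zero. This proves \eqref{eq:approx}.

For every $U$, \eqref{eq:spread} gives $|\tpsi_U|\le\sum_{U'\subseteq U}2^{|U'|}q^D=3^{|U|}q^D$. So the coefficient of $\sigma_V(\beta)$ in \eqref{eq:Ai} has modulus at most
\[
q^{3D}(k+1)^d3^{i+2d}\max|w|\le3^iq^{2d}\max|w| .
\]
Apply this to the columns of the coefficient matrices of $\Phi_{u,j}$. By \eqref{eq:height}, the entries of $A_i\Phi_{u,j}$ have height at most $q^{3d}3^ie^t(2000KT)^j\le q^{3d}(6000KT)^r$.
\end{proof}

\subsection{Evaluation at the empirical measure}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
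Let $\hat m_g$ be the empirical distribution of $Y_{g,1},\dots,Y_{g,q}$, and let $\hat\sigma=\hat m-\mu$. Each $S$ with $|S|\le d$ and each $a\in[q]^S$ give a \emph{sampled index} $(S,(Y_{g,a_g})_{g\in S})$. There are at most $(kq+1)^d\le q^{2d}$ of them. Let $\Gamma(u)$ be the sum of the moduli of the entries of $R_u(\hat\sigma)$, over all pairs of sampled indices.

\emph{The remainder is small.} Fix such a pair and a term $A_i\Phi_{u,j}$ of $R_u$. The entry is a polynomial in $\hat\sigma$ whose coefficients depend only on the at most $2d$ samples naming its row and column. By Lemmas~\ref{lem:remainder} and~\ref{lem:poly}, its expected modulus is at most
\[
q^{3d}\Big(6000KT\sqrt{96kT/q}\Big)^r .
\]
Now $KT\sqrt{kT/q}=L^{3/2}q^{\eps/4}\sqrt{k^3D/q}\le L^{3/2}q^{-\eps/4}$. For large $q$ the bound is therefore at most $q^{3d-\eps t/5}\le q^{-9d}$. There are at most $q$ terms, so $\E\,\Gamma(u)\le q^{4d+1-9d}\le q^{-2}$.

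By Markov's inequality, with probability at least $1-1/q$ the samples are distinct and the mean of $\Gamma$ over the circle $|u-1|=1$ is less than $1$. Assume this. The entries of $R_u(\hat\sigma)$ are rational in $u$, with denominator a power of $\det(I+uA^\psi(\mu))$, so they have no pole on the closed disc. A point $u\in(0,1]$ is at distance $u$ from the circle. Cauchy's formula thus gives
\begin{equation}\label{eq:small}
u\,\Gamma(u)<1\qquad\text{for all }u\in(0,1].
\end{equation}

\emph{The spectrum.} Let $\hat A$ and $\hat N$ be the submatrices of $A^{\tpsi}(\hat m)$ and $N^{\tpsi}(\hat m)$ on the sampled indices. A sampled row of $A^{\tpsi}(\hat m)$ vanishes outside the sampled columns, because $\hat m$ is supported on the samples. So \eqref{eq:approx} remains true when all its matrices are restricted to the sampled indices. By \eqref{eq:small} the restricted right side is invertible. Hence $I+u\hat A$ is invertible for all $u\in(0,1]$.

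By \eqref{eq:similar}, $\hat A$ is similar to the real symmetric matrix $\hat N$. So $\hat N$ has no eigenvalue in $(-\infty,-1]$, that is, $I+\hat N\succ0$.

\emph{Conclusion.} Given $F=\sum_{|S|\le D}F^{=S}$, let $w$ have the entry $\gamma_S^{-1}q^{-|S|/2}F^{=S}(a)$ at the sampled index given by $S$ and $a\in[q]^S$, and zero entries elsewhere. Then $w^Tv_{Y_a}(\hat m)=q^{-k/2}F(a)$ for $a\in[q]^k$, and $w^Tv_y(\hat m)=0$ for all other $y$. Therefore
\[
0\le w^T\hat Nw+\|w\|^2=\avg\big[\tpsi(Y_a)F(a)^2\big]+\sum_{|S|\le D}\gamma_S^{-2}\|F^{=S}\|_2^2 .
\]
Since $\gamma_S^{-2}\le K^Dq^{-2D}\le q^{-D}$, the last sum is at most $q^{-D}\avg F^2$.
\end{proof}

\section{Properties of the planted density}\label{sec:planted}

We prove Lemma~\ref{lem:planted}. We start from a spiked model on signs. As is common in second moment arguments, we then condition away the rare tuples on which a marginal is too large.

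\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Draw $\theta\in\{\pm1\}^n$ uniformly, and then draw independent signs $y_{gj}$ with means $\sqrt\tau\,\theta_j$. Let $\nu$ be the law of $y$. Its density is
\[
\phi(y)=\E_\theta\prod_{g,j}(1+\sqrt\tau\,\theta_jy_{gj}).
\]

\emph{Marginals.} We have $\phi_V=\prod_j\sum_{U\subseteq V,\ |U|\text{ even}}\tau^{|U|/2}\prod_{g\in U}y_{gj}$. Let $r=4L$. For $|V|\le T$, Lemma~\ref{lem:standard}(a) and \eqref{eq:tau} give
\begin{equation}\label{eq:norms}
\|\phi_V\|_r^2\le\cosh(r\tau|V|)^n\le\exp(nr^2\tau^2|V|^2/2)\le q^{|V|/(2L)} .
\end{equation}
Using $q^D/2\ge q^{3D/4}$, we get
\[
\nu(\phi_V>q^D/2)\le(q^D/2)^{1-r}\,\E\phi_V^r\le q^{-3T+3D/4}\,q^T .
\]
There are at most $q^T$ sets $V$. So with $\nu$-probability $1-o(1)$, we have $\phi_V\le q^D/2$ for all $|V|\le T$.

\emph{Objective.} Write $h=\sum_j(s_j^2-k)$, where $s_j=\sum_gy_{gj}$. Under $\nu$ the summands are independent, with mean $\tau k(k-1)$. Also $\theta_js_j-k\sqrt\tau$ is a sum of $k$ independent, centered, bounded variables, so $\Var(s_j^2)=O(\tau k^3+k^2)$. Thus $h$ has mean $H$ and variance $O(kH+nk^2)$, which is $o(H^2)$ by \eqref{eq:Hbig}.

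\emph{Definition of $\psi$.} Let $\mathcal E$ be the event that $|h-H|\le H/2$ and $\phi_V\le q^D/2$ for all $|V|\le T$. For large $k$ we have $\nu(\mathcal E)\ge1/2$. Put $\psi=\phi\mathbf 1_{\mathcal E}/\nu(\mathcal E)$. For $|V|\le T$,
\[
\psi_V\le2\phi_V\mathbf 1[\phi_V\le q^D/2],\qquad |(\psi h)_V|\le\tfrac32H\psi_V .
\]
In particular \eqref{eq:spread} holds. By \eqref{eq:norms} and $k\le q^{1/3}$,
\begin{equation}\label{eq:sum}
\sum_{1\le|V|\le T}q^{-|V|}\|\psi_V\|_2^2\le4\sum_{j\ge1}\big(kq^{-1+1/(2L)}\big)^j=o(1).
\end{equation}

\emph{The three averages.} We use Lemma~\ref{lem:var}, the bound $\|f^{=V}\|_2\le\|f_V\|_2$, and Chebyshev's inequality. First, $\avg\tpsi(Y_a)$ has mean $1$, and variance $o(1)$ by \eqref{eq:sum}. Second, $\avg h(Y_a)$ has mean $0$ and variance at most $\|h\|_2^2=2nk(k-1)=o(H^2)$.

Finally, $h$ has degree 2, so $(\tpsi h)_V=(\psi h)_V$ for $|V|\le T-2$. Hence $\avg(\tpsi h)(Y_a)$ has mean $\E[\psi h]\ge H/2$. By \eqref{eq:sum}, the sets with $|V|\le T-2$ contribute $o(H^2)$ to its variance. For the larger sets, note that $|\tpsi|\le(2k+1)^Tq^D\le q^{0.4T+D}$. They therefore contribute at most
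\[
q^{1-T}\|\tpsi h\|_2^2\le q^{1+2D-T/5}\|h\|_2^2=o(H^2),
\]
because $T\ge20D$.
\end{proof}

\section{Toolbox}\label{sec:tools}

The first two lemmas concern independent uniform samples $Y_{g,i}\in\Omega$, for $g\in[k]$ and $i\in[q]$. As before, $\hat\sigma=\hat m-\mu$.

\begin{lemma}\label{lem:poly}
Let $d\le r\le kq/3$. Let $Q$ be a homogeneous polynomial of degree $r$ and height at most $B$, whose coefficients may depend on a fixed set of at most $2d$ samples. Then $\E|Q(\hat\sigma)|^2\le B^2(48kr/q)^r$.
\end{lemma}

\begin{proof}
Write $\hat\sigma=q^{-1}\sum_\ell\chi_\ell$, summing over the $kq$ labels $\ell=(g,i)$. Here $\chi_\ell$ is $\delta_{(g,Y_{g,i})}$ minus the uniform measure on $\{g\}\times\Omega$. The $\chi_\ell$ are independent, have mean zero, and have $\ell_1$ norm at most $2$.

Expand $q^{2r}\E|Q(\hat\sigma)|^2$ as a sum over sequences of $2r$ labels. Each term has modulus at most $4^rB^2$. Call a label \emph{free} if it is outside the fixed set. A term vanishes if some free label occurs exactly once, so a nonzero term has $s\le r$ distinct free labels.

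There are at most $4^r$ choices for the set of positions where free labels first occur. There are at most $(kq)^s$ choices for those labels, and at most $r+2d\le3r$ choices at each other position. Since $3r\le kq$, the number of nonzero terms is at most $4^r(kq)^r(3r)^r$.
\end{proof}

\begin{lemma}\label{lem:var}
For $f:\Omega^k\to\R$, the variable $\avg f(Y_a)$ has mean $\E f$ and variance $\sum_{V\ne\emptyset}q^{-|V|}\|f^{=V}\|_2^2$.
\end{lemma}

\begin{proof}
The variable $\avg f^{=V}(Y_a)$ is the mean of $q^{|V|}$ terms, indexed by $a_V$. Terms with different $(V,a_V)$ are uncorrelated, because some sample appears in only one of them and $f^{=V}$ has mean zero in each of its arguments.
\end{proof}

\begin{lemma}[Standard inequalities]\label{lem:standard}\
\begin{enumerate}
\item[(a)] (Hypercontractivity~\cite{Bon70}.) If $f:\{\pm1\}^N\to\R$ has Fourier coefficients $\hat f(U)$ and $r\ge2$, then $\|f\|_r^2\le\sum_U(r-1)^{|U|}\hat f(U)^2$.
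\item[(b)] For independent $Z_j\ge0$ and $s>0$, $\Pr[\sum_j(Z_j-\E Z_j)\le-s]\le\exp\big(-s^2/(2\sum_j\E Z_j^2)\big)$. This is the Chernoff bound obtained from $e^{-z}\le1-z+z^2/2$ for $z\ge0$.
\item[(c)] (\cite[Theorem 4.6.1]{Ver18}.) Let $Z_1,\dots,Z_n\in\R^\ell$ be independent, centered, isotropic and $O(1)$-subgaussian. With probability at least $1-2e^{-s^2}$, we have $\|\frac1n\sum_jZ_jZ_j^T-I\|\le C\max\{\eta,\eta^2\}$, where $\eta=(\sqrt\ell+s)/\sqrt n$.
\end{enumerate}
\end{lemma}

\section{Conclusions and open directions}\label{sec:concl}

For $k^4D\le p^{1-\eps}$ and constant signal strength, the degree-$D$ SoS test for Sparse PCA needs $\Theta(k^2\log p/D)$ samples. In this regime the relaxation gains only a constant factor over examining all principal submatrices of order about $D$.

The main remaining question is the range of $p$. The low-degree bounds of~\cite{DKWB24,dKNS20} suggest that the same trade-off holds, up to logarithms, as soon as $p$ is somewhat larger than $n$. Our proof loses by bounding the Taylor coefficients in \eqref{eq:height} in the worst case. Bounding them on average is a natural next step.

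Theorem~\ref{thm:sample} uses only the nonnegativity of $\psi$ and the size of its small marginals. It may therefore be useful for other problems in which a small structure is hidden among many independent data points.

\end{document}
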